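# RANDOM REGROUPING IN HYBRID CONSENSUS ADMM: HOW LARGE MUST A FUSION CENTER BE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hybrid consensus ADMM (H-CADMM) replaces the global fusion center (FC) of consensus ADMM with many local ones. These FCs need no memory, so they can be dissolved and formed anew at every iteration. We ask whether the algorithm survives this, and find that the answer depends on their size. Let $N$ agents be split afresh at each iteration, uniformly at random, into groups of size $r$. For $r\ge4$, unmodified H-CADMM converges almost surely for every penalty and all closed convex costs that admit a saddle point. If the costs are also smooth and strongly convex with condition number $\kappa$, a tuned penalty gives mean-square accuracy $\epsilon$ in $O(\sqrt\kappa\log(1/\epsilon))$ iterations, for any $N$. For strongly convex quadratic costs we find the exact worst-case region of mean-square stability. When $N\ge6$, all penalties are stable if and only if $r\ge3$. The best worst-case time constant on these costs is $\Theta(\sqrt\kappa)$ for $r\ge3$, as with a global FC, but $\Theta(\kappa)$ for $r=2$. Triples also handle general convex costs when they share the penalty equally with a fixed network. The case of triples alone with nonquadratic costs is left open.

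***Index Terms*—** Distributed Optimization, ADMM, Fusion Centers, Random Hypergraphs, Mean-square Stability

## 1. INTRODUCTION

The alternating direction method of multipliers (ADMM) is a standard tool for minimizing a sum of costs held by different agents [3]. Its centralized consensus form (C-CADMM) routes every iterate through one *fusion center* (FC). On smooth, strongly convex costs with condition number $\kappa$, it needs on the order of $\sqrt\kappa$ iterations per digit of accuracy [5]. Its decentralized form (D-CADMM) uses only exchanges between neighbors, at a rate that deteriorates on poorly connected networks [4].

Ma, Nikolakopoulos and Giannakis [1] unified the two as **Hybrid Consensus ADMM** (H-CADMM), in which each hyperedge of a hypergraph acts as a local FC. They also observed that ordinary nodes can host *virtual* FCs, and noted that choosing the hosts well is difficult. The analysis in [1], and its sharpening in [2], concern a hypergraph that is chosen once and then kept.

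### 1.1. Motivation & Contributions

Nothing in the updates of [1] requires keeping it. Each agent stores a single multiplier, whatever FCs it belongs to, and an FC only averages what it has just received. One could therefore sidestep the placement problem by drawing new FCs at every iteration. This raises the question studied here: *How large must the FCs be for H-CADMM to survive random regrouping?*

For uniformly random groups of size $r$, we obtain the following answers.

- **Four agents suffice for convex costs with a saddle point.** Every penalty gives almost sure convergence. For smooth, strongly convex costs, a tuned penalty gives the centralized order $\sqrt\kappa$. This follows from a general criterion (Theorem 1) that also covers overlapping FCs and certain bounded-degree networks (Section 5).
- **Three agents are necessary and sufficient for strongly convex quadratics**, if $N\ge6$ and every penalty is to be stable in mean square. We give the exact stability boundary over all Hessians with a given lower bound (Theorem 2).
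- **The step from two to three changes the complexity.** On quadratics, the best worst-case time constant drops from $\Theta(\kappa)$ to $\Theta(\sqrt\kappa)$ (Corollary 3). For large $N$ and large penalties, the exponential growth with pairs occurs with high probability over horizons short compared with $N$ (Proposition 1).

The closest convergence results for ADMM are its randomized versions [6, 7]. They activate a random part of a fixed list of constraints and retain variables for each constraint. If any $r$ agents may meet, each agent would appear in $\binom{N-1}{r-1}$ constraints.

A single multiplier per agent is used on random networks by the gradient method of [8], under step size restrictions. Randomized dual updates with a damped dual step are analyzed in [9]. Random groups and one-peer graphs are used for gradient methods in [11, 12], and purpose-built accelerated methods attain the order $\sqrt\kappa$ with randomized gossip [13]. Adversarially varying graphs are studied in [10], where they are shown to destabilize the NIDS algorithm.

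To our knowledge, no earlier result guarantees convergence of the undamped updates of [1] under regrouping, or identifies a threshold on FC size. Two ingredients of our first Lyapunov function are borrowed. Measuring the multiplier in the pseudoinverse of a Laplacian is standard in decentralized ADMM [2, 4], and weighting consensus and disagreement separately follows [10].

**Notation.** Agent $i$ holds $x_i\in\mathbb R^l$, and $x$ stacks these vectors. An $N\times N$ matrix acts on $x$ through its Kronecker product with $I_l$. We write $J=\mathbf 1\mathbf 1^\top/N$, $\tilde x=(I-J)x$, and $\mathbf 1^\perp=\ker J$. Also, $\|x\|_A^2=x^\top Ax$, and $A^\dagger$ is the pseudoinverse of $A$.

## 2. PRELIMINARIES

The $N\ge2$ agents minimize $f(x)=\sum_if_i(x_i)$ subject to $x_1=\dots=x_N$, using a penalty $c>0$. We call $(x^\star,u^\star)$ a *saddle point* if
$$x^\star=Jx^\star,\qquad Ju^\star=0,\qquad -cu^\star\in\partial f(x^\star).$$
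In that case $x^\star$ is a minimizer. The first assumption below holds throughout, and the second only where stated.

**Assumption 1** Each $f_i$ is closed, proper and convex, and a saddle point exists.

**Assumption 2** Each $f_i$ is $\sigma$-strongly convex with $L$-Lipschitz gradient. We set $\kappa=L/\sigma$.

### 2.1. Hybrid consensus ADMM

Consider a hypergraph with incidence matrix $C$ and diagonal matrix $E$ of hyperedge sizes. Let every agent lie in exactly $d$ hyperedges. Repeated and singleton hyperedges are allowed, so any hypergraph can be padded to this form. With penalty $c/d$ per constraint, the updates of [1] are
$$
\begin{aligned}
x^{k+1}&=(\partial f+cI)^{-1}\big(\tfrac cd Cz^k-\alpha^k\big),\\
z^{k+1}&=E^{-1}C^\top x^{k+1},\\
\alpha^{k+1}&=\alpha^k+c\big(x^{k+1}-\tfrac1dCz^{k+1}\big).
\end{aligned}\tag{1}
$$
The hypergraph enters only through
$$P=\tfrac1d\,CE^{-1}C^\top .$$
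This matrix is symmetric, doubly stochastic and positive semidefinite. Hence $0\preceq P\preceq I$ and $PJ=JP=J$.

## 3. H-CADMM WITH RANDOM REGROUPING

### 3.1. Problem formulation

At iteration $k$ a new hypergraph is drawn, with matrix $P_k$. Let $P$ denote a generic draw, and set
$$\bar P=\mathbb E P,\qquad \Lambda=I-\bar P,\qquad p=\text{the largest eigenvalue of }\bar P\text{ on }\mathbf 1^\perp .$$

**Assumption 3** The matrices $P_k$ are independent and identically distributed, and $p<1$.

This assumption holds throughout, except in Proposition 2. Individual draws may be disconnected. It gives
$$\Lambda^\dagger\Lambda=I-J,\qquad I\preceq\Lambda^\dagger\preceq(1-p)^{-1}I\ \text{ on }\mathbf 1^\perp .$$

Our main example is a **balanced partition**, obtained by applying a uniformly random permutation of the agents to a fixed partition into $M<N$ groups. Here $d=1$, and $P$ is an orthogonal projection of trace $M$. By symmetry,
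$$\bar P=J+p(I-J),\qquad p=\frac{M-1}{N-1},\qquad \mathbb E(P-\bar P)^2=p(1-p)(I-J).\tag{2}$$
If all groups have size $r\ge2$, then $p<1/r$.

### 3.2. Algorithm

With $v=Cz/d$ and $u=\alpha/c$, the updates (1) become
$$x^{k+1}=\operatorname{prox}_{f/c}(v^k-u^k),\qquad v^{k+1}=P_{k+1}x^{k+1},\qquad u^{k+1}=u^k+x^{k+1}-v^{k+1}.\tag{3}$$

> **Algorithm 1: H-CADMM with random regrouping**
> 1. Choose $v^0$ and $u^0$ with $Ju^0=0$.
> 2. For $k=0,1,\dots$:
>    - each agent computes $x_i^{k+1}$;
>    - new FCs are drawn, and each returns the average of its members;
>    - each agent updates $v_i$ and $u_i$ by (3).

Note that $Ju^k=0$ for all $k$. Fix a saddle point and define the errors
$$\hat x^k=x^k-x^\star,\qquad \hat v^k=v^k-x^\star,\qquad \hat u^k=u^k-u^\star .$$
In the proofs, $x,v,u$ abbreviate $\hat x^{k+1},\hat v^k,\hat u^k$, and a superscript $+$ advances $k$ by one. Then
$$v-u=x+g,\qquad v^+=Px,\qquad u^+=u+(I-P)x.\tag{4}$$
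Here $cg$ is the difference of subgradients of $f$ at $x^{k+1}$ and $x^\star$, so $\langle x,g\rangle\ge0$. We write $\mathbb E_k$ for expectation given $P_1,\dots,P_k$. These matrices determine $x,v,u,g$, and $P=P_{k+1}$ is independent of them.

### 3.3. Connections to C-CADMM and D-CADMM

**C-CADMM** is the balanced partition with $M=1$ and $p=0$.

**D-CADMM** on a fresh random perfect matching is the balanced partition with $r=2$. It has $p=\frac{N-2}{2(N-1)}$, so $p\ge2/5$ once $N\ge6$.

A deterministic $P$ gives the original H-CADMM.

## 4. CONVERGENCE AND LINEAR RATE

### 4.1. Convex costs

For a parameter $a\ge1$, define
$$U^k=\|J\hat v^k\|^2+a\|(I-J)\hat v^k\|^2+\|\hat u^k\|^2_{\Lambda^\dagger}.$$

**Theorem 1.** *Suppose that, for some $a\ge1$ and $\eta\ge0$,*
$$a\,\mathbb E[P^2]+a^{-1}I+\mathbb E\big[(I-P)\Lambda^\dagger(I-P)\big]\preceq(2-\eta)I\quad\text{on }\mathbf 1^\perp.\tag{5}$$

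*(i) If $\eta>0$, then for every $c>0$ the pair $(x^k,u^k)$ converges almost surely to a saddle point.*

*(ii) Under Assumption 2, for every $c>0$,*
$$\mathbb E\|x^{k+1}-x^\star\|^2\le2U^0\Big(1-\frac{1-p}{2-p}\,\beta\Big)^k,\qquad \beta=\frac{\min\{c,\sigma L/c\}}{\sigma+L}.$$
*In particular, $c=\sqrt{\sigma L}$ gives $\beta=\sqrt\kappa/(1+\kappa)$.*

*Proof.* By (4) and $Ju=0$,
$$\mathbb E_kU^+=\|Jx\|^2+a\,\mathbb E_k\|P\tilde x\|^2+\|u\|_{\Lambda^\dagger}^2+2\langle u,x\rangle+\mathbb E_k\|(I-P)\tilde x\|_{\Lambda^\dagger}^2 .$$
By (5), the second and last terms add up to at most $(2-\eta-1/a)\|\tilde x\|^2$. Substitute $u=v-x-g$ in the inner product, and put $e=\sqrt a\,\tilde v-\tilde x/\sqrt a$. Completing squares gives
$$\mathbb E_kU^+-U\le-\|J(x-v)\|^2-\|e\|^2-\eta\|\tilde x\|^2-2\langle x,g\rangle.\tag{6}$$

(i) We use the stochastic Fejér argument, as in [14]. By (6), $U^k$ is a nonnegative supermartingale, and the terms on the right are almost surely summable. Thus, almost surely, $\tilde x^k\to0$, $\tilde v^k\to0$ and $x^{k+1}-v^k\to0$.

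The quantity $\sqrt{U^k}$ is the distance from $(v^k,u^k)$ to the chosen saddle point, in a fixed norm. Almost surely, this distance converges for every saddle point in a countable dense subset of the saddle set. By the triangle inequality, it then converges for every saddle point.

In particular $(v^k,u^k)$ is bounded. Let $(v^\infty,u^\infty)$ be a cluster point. We have
$$c(v^k-x^{k+1}-u^k)\in\partial f(x^{k+1}),$$
and $\partial f$ has a closed graph, so $(v^\infty,u^\infty)$ is a saddle point. The distance to it converges and has a subsequence tending to zero. The whole sequence therefore converges.

(ii) By [15, Theorem 2.1.12],
$$\langle x,g\rangle\ge\frac{(\sigma L/c)\|x\|^2+c\|g\|^2}{\sigma+L}\ge\beta(\|x\|^2+\|g\|^2).$$
Let $S=\|x\|^2+\|g\|^2+\|e\|^2$. Since $\beta\le1/2$, inequality (6) gives $\mathbb E_kU^+\le U-2\beta S$. Next,
$$Jv=Jx+Jg,\qquad \sqrt a\,\tilde v=e+\frac{\tilde x}{\sqrt a},\qquad u=\frac e{\sqrt a}-\Big(1-\frac1a\Big)\tilde x-\tilde g .$$
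By Cauchy–Schwarz and $a\ge1$, the first two identities give $\|Jv\|^2+a\|\tilde v\|^2\le2S$. The third gives
$$\|u\|^2\le(2-a^{-1}+a^{-2})S\le2S.$$
Hence $U\le2S(2-p)/(1-p)$, which yields the contraction factor. Finally, $\|x\|^2\le\|v-u\|^2\le2U$. ∎

A fixed hypergraph satisfies (5) with $a=1$ and $\eta=0$. Part (ii) then recovers the order $\sqrt\kappa/(1-p)$ of [2].

### 4.2. Quadratic costs

Let $f_i(x_i)=\frac12x_i^\top Q_ix_i-b_i^\top x_i$ with $\sigma I\preceq Q_i\preceq LI$. The Hessians may differ and need not commute. Put $H=\operatorname{diag}(Q_1,\dots,Q_N)/c$, so that $g=Hx$. Define
$$K=I+3\bar P+2H,\qquad V^k=\tfrac12\|2\hat v^k-\hat u^k\|_{K^{-1}}^2+\tfrac12\|\hat u^k\|_{\Lambda^\dagger}^2 .$$
The drift of $V$ can be computed exactly, for any distribution of hypergraphs.

**Lemma 1.** *With $w=(P-\bar P)x$,*
$$\mathbb E_kV^+-V=-\|x\|_{H+\Lambda}^2+\mathbb E_k\Big[\tfrac92\|w\|_{K^{-1}}^2+\tfrac12\|w\|^2_{\Lambda^\dagger}\Big].\tag{7}$$
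*Moreover, $\|x\|^2\le4V$.*

*Proof.* Let $q=2v-u$. Since $v-u=(I+H)x$, we have $q=2(I+H)x+u$. By (4),
$$u^+=u+\Lambda x-w,\qquad q^+=(3\bar P-I)x-u+3w=Kx-q+3w .$$
As $\mathbb E_kw=0$,
$$
\begin{aligned}
\mathbb E_k\|q^+\|_{K^{-1}}^2&=\|q\|_{K^{-1}}^2-2\langle q,x\rangle+\|x\|_K^2+9\,\mathbb E_k\|w\|_{K^{-1}}^2,\\
\mathbb E_k\|u^+\|_{\Lambda^\dagger}^2&=\|u\|_{\Lambda^\dagger}^2+2\langle u,x\rangle+\|x\|_\Lambda^2+\mathbb E_k\|w\|_{\Lambda^\dagger}^2 .
\end{aligned}
$$
Average these two equations. The terms in the increment that do not involve $w$ add up to
$$-\langle q-u,x\rangle+\tfrac12\|x\|_{K+\Lambda}^2=-2\|x\|_{I+H}^2+\|x\|_{I+\bar P+H}^2=-\|x\|_{H+\Lambda}^2 .$$
This proves (7).

For the last claim, write $x=\frac12(I+H)^{-1}(q-u)$. Since $(I+H)^{-2}\preceq(I+H)^{-1}\preceq4K^{-1}$, we get $\|x\|^2\le2\|q\|_{K^{-1}}^2+\frac12\|u\|^2\le4V$. ∎

To state the threshold, set
$$h=\frac\sigma c,\qquad \mu=\frac{3p-(1+h)(1+2h)}{1+2h+3p},\qquad \theta=\min\Big\{\frac{\sigma c}{(\sigma+c)^2},\frac{Lc}{(L+c)^2}\Big\}.$$

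**Theorem 2.** *Let the FCs form a balanced partition.*

*(i) Suppose that*
$$3p<(1+\sigma/c)(1+2\sigma/c).\tag{8}$$
*Then, for all quadratic costs as above,*
$$\mathbb E\|x^{k+1}-x^\star\|^2\le4V^0\big(1+\chi\theta(1-p)\big)^{-\lfloor k/2\rfloor},\qquad\chi=\min\{1,-\mu/h\}>0 .$$
*Moreover, $\chi=1$ whenever $3p(1+h)\le1+2h$, and in particular whenever $p\le1/3$.*

*(ii) Suppose that (8) fails. Take $f_i(x_i)=\frac\sigma2(x_i-y_i)^2$ with the $y_i$ not all equal, and start from $v^0=u^0=0$. Then $\mathbb E\|\hat x^k\|^2+\mathbb E\|\hat x^{k+1}\|^2$ stays bounded away from zero. It grows exponentially if (8) is strictly reversed.*

*Proof.* By (2), $w\in\mathbf 1^\perp$ and $\mathbb E_k\|w\|^2=p(1-p)\|\tilde x\|^2$. Since $K\succeq(1+2h)I+3\bar P$,
$$\|w\|_{K^{-1}}^2\le\frac{\|w\|^2}{1+2h+3p}.$$
A direct calculation gives
$$-(1-p)+\frac{9p(1-p)}{2(1+2h+3p)}+\frac p2=\frac{3p(1+h)-(1+2h)}{1+2h+3p}=\mu+h.\tag{9}$$
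Lemma 1 therefore yields
$$\mathbb E_kV^+-V\le-\|x\|_H^2+(\mu+h)\|\tilde x\|^2,\tag{10}$$
with equality when $H=hI$.

Let $s^k=\hat v^k-\hat u^k=(I+H)\hat x^{k+1}$. Then $2\hat v^k-\hat u^k=\hat v^k+s^k$ and $\hat u^k=\hat v^k-s^k$. Using $K\succeq I$, the parallelogram law, and $\|\hat v^{k+1}\|\le\|\hat x^{k+1}\|\le\|s^k\|$, we get
$$(1-p)V^{k+1}\le\|\hat v^{k+1}\|^2+\|s^{k+1}\|^2\le\|s^k\|^2+\|s^{k+1}\|^2.\tag{11}$$

(i) Condition (8) says that $\mu<0$. Since $h\|\tilde x\|^2\le\|x\|_H^2$, the right side of (10) is at most $-\chi\|x\|_H^2$. The minimum of $t/(1+t)^2$ on $[\sigma/c,L/c]$ is $\theta$, so $\|x\|_H^2\ge\theta\|s^k\|^2$. Hence $m_k=\mathbb EV^k$ is nonincreasing, and by (11),
$$m_k-m_{k+2}\ge\chi\theta\,\mathbb E\big[\|s^k\|^2+\|s^{k+1}\|^2\big]\ge\chi\theta(1-p)\,m_{k+2}.$$
The bound now follows from $\|x\|^2\le4V$. The claim about $\chi=1$ follows from (9).

(ii) Here $H=hI$ commutes with $J$, so the components of the errors in $\mathbf 1^\perp$ satisfy (4) by themselves. Let $\tilde V^k$ be $V^k$ evaluated on these components. Equality in (10) gives
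$$\mathbb E_k\tilde V^{k+1}-\tilde V^k=\mu\|\tilde x^{k+1}\|^2.\tag{12}$$
We have $\mu\ge0$, and $\tilde V^0>0$ because $\hat u^0=-h\tilde y\ne0$. Thus $\tilde m_k=\mathbb E\tilde V^k$ is positive and nondecreasing. Applying (11) to the same components gives
$$\mathbb E\big[\|\tilde x^{k+1}\|^2+\|\tilde x^{k+2}\|^2\big]\ge\frac{1-p}{(1+h)^2}\,\tilde m_k .$$
This proves the first claim. Combined with (12), it gives
$$\tilde m_{k+2}\ge\Big(1+\frac{\mu(1-p)}{(1+h)^2}\Big)\tilde m_k,$$
which proves the second. ∎

Letting $\sigma/c\to0$ in (8) shows that *all penalties are mean-square stable for all strongly convex quadratics if and only if $p\le1/3$*, that is, $M\le(N+2)/3$. For equal groups and $N\ge6$, this means $r\ge3$.

## 5. FAST LEARNING WITH SMALL FUSION CENTERS

We first list regrouping rules that meet the criterion of Theorem 1.

**Corollary 1.** *In each case below, Algorithm 1 converges almost surely for every $c>0$. Under Assumption 2 and with $c=\sqrt{\sigma L}$, it reaches $\mathbb E\|\hat x^k\|^2\le\epsilon U^0$ in $O(\sqrt\kappa\log(2/\epsilon))$ iterations for $0<\epsilon<1$, with an absolute constant.*

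*(a) The hypergraphs have any distribution with $p<1/4$. This includes balanced partitions into groups of size $r\ge4$.*

*(b) Each agent joins two FCs, given by two independent balanced partitions into groups of size $r\ge2$.*

*(c) $P=(P_0+P')/2$, where $P_0$ comes from an arbitrary fixed hypergraph and $P'$ from a balanced partition into groups of size $r\ge3$.*

In (c), the random hyperedges are repeated as often as the degree of the fixed hypergraph. This costs no extra messages.

*Proof.* We verify (5) with $\eta>0$ and $p\le2/3$. All matrices are restricted to $\mathbf 1^\perp$.

(a) Take $a=2$. Since $P^2\preceq P$ and $(I-P)^2\preceq I-P$, the left side of (5) is at most
$$2\bar P+\tfrac12I+\frac{I-\bar P}{1-p}\preceq\big(2p+\tfrac32\big)I .$$
The last step uses $1/(1-p)\le2$ and $\bar P\preceq pI$. Thus $\eta=(1-4p)/2$ works.

(b) Here $\bar P=pI$ with $p\le1/2$, and $\mathbb E(P-\bar P)^2=\frac12p(1-p)I$. With $a=3/2$, the left side of (5) equals
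$$\big(\tfrac53+\tfrac p4+\tfrac{3p^2}4\big)I\preceq\tfrac{95}{48}I .$$

(c) By (2), $0\preceq\bar P\preceq\frac23I$ and $\mathbb E(P-\bar P)^2\preceq\frac1{18}I$. Also $\Lambda^\dagger\preceq3I$. With $a=4/3$, the left side of (5) is at most
$$\tfrac43\bar P^2-\bar P+\big(\tfrac2{27}+\tfrac34+1+\tfrac16\big)I\preceq\tfrac{215}{108}I,$$
because $\frac43t^2\le t$ on $[0,\frac23]$. ∎

Balanced partitions require that any agents be able to meet. Part (a) does not, and it applies to virtual FCs on sparse networks.

**Corollary 2.** *Let each agent be linked to $m$ candidate hosts and each host to $n\ge2$ agents, with incidence matrix $C$. Let $p_0$ be the largest eigenvalue of $P_0=CC^\top/(mn)$ on $\mathbf 1^\perp$. At each iteration, every agent independently joins one of its hosts, uniformly at random. If $p_0+m/n<1/4$, the conclusions of Corollary 1 hold.*

*Proof.* For $i\ne j$, every common host contributes the same amount $b$ to $\bar P_{ij}$. Each diagonal entry equals
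$$\mathbb E\frac1{1+\mathrm{Bin}(n-1,1/m)}=\frac mn\Big(1-\big(1-\tfrac1m\big)^n\Big)\le\frac mn .$$
Hence $\bar P=\gamma I+bCC^\top$ for some $\gamma\le m/n$. Its rows sum to one, so $\bar P=\gamma I+(1-\gamma)P_0$. Therefore $p=p_0+\gamma(1-p_0)\le p_0+m/n$. ∎

For all $m,n\ge3$, there are infinitely many $(m,n)$-biregular bipartite graphs whose nontrivial eigenvalues are at most $\sqrt{m-1}+\sqrt{n-1}$ in absolute value [16]. Taking $m=8$ and $n=160$ gives $p_0+m/n<0.24$. So there are arbitrarily large networks of bounded degree on which each agent contacts one FC per iteration and the rate has the centralized order.

We next show that no choice of penalty lets a single random matching achieve this. Let
$$\varrho=\limsup_k\big(\mathbb E\|\hat x^k\|^2\big)^{1/k}.$$
Define the time constant as $1/\log(1/\varrho)$, or $\infty$ if $\varrho\ge1$. Let $\tau_r$ be the infimum over $c$ of its supremum over initial points and quadratic costs satisfying Assumption 2, for balanced partitions into groups of size $r$.

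**Corollary 3.** *Let $N\ge6$ be divisible by $r$. Then*
$$\frac\kappa{32}\le\tau_2\le18\kappa,\qquad\qquad\frac{\sqrt\kappa}2\le\tau_r\le14\sqrt\kappa\quad(3\le r\le N).$$

*Proof.* For the upper bounds, use Theorem 2(i) and $1/\log(1+t)\le1+1/t$.

- If $r\ge3$, take $c=\sqrt{\sigma L}$. Then $\chi=1$ and $\theta(1-p)\ge1/(6\sqrt\kappa)$.
- If $r=2$, take $c=\sigma$. Then $\chi=1$ and $\theta(1-p)\ge1/(8\kappa)$.

For the lower bounds, we use two scalar problems with $x^\star=u^\star=0$. First, take $f_i(x_i)=\sigma x_i^2/2$, $v^0=\mathbf 1$ and $u^0=0$. Then $x^k=(c/(c+\sigma))^k\mathbf 1$.

Second, suppose $t=L/c\ge1$ and take $f_i(x_i)=Lx_i^2/2$. The polynomial
$$\phi(z)=(1+t)z^2-(t+2p)z+p$$
satisfies $\phi(1)=1-p>0$ and $\phi\big(\frac t{1+t}\big)=p\,\frac{1-t}{1+t}\le0$. It therefore has a root $z\in[L/(L+c),1)$. Choose $0\ne\xi\in\mathbf 1^\perp$, and start from $v^0=p\xi$ and $u^0=(p-(1+t)z)\xi$. Taking expectations in (3) gives $\mathbb Ex^k=z^k\xi$ by induction. By Jensen's inequality, $\varrho\ge(L/(L+c))^2$.

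Use the first problem if $c\ge\sqrt{\sigma L}$ and the second otherwise. Either way $\varrho\ge(1+\kappa^{-1/2})^{-2}$, so $\tau_r\ge\sqrt\kappa/2$ for every $r\ge2$. This also settles $r=2$ when $\kappa<16$.

Now let $r=2$ and $\kappa\ge16$. If $c\ge16\sigma$, then
$$(1+h)(1+2h)\le\tfrac{17}{16}\cdot\tfrac{18}{16}<\tfrac65\le3p,$$
and Theorem 2(ii) gives an infinite time constant. If $c<16\sigma$, the second problem gives $\varrho\ge(1+16/\kappa)^{-2}$. Thus $\tau_2\ge\kappa/32$. ∎

## 6. ANALYTICAL TESTS

We now examine the estimation problem used in the experiments of [1], namely $f_i(x_i)=\frac12(x_i-y_i)^2$, started from $v^0=u^0=0$. Here $h=1/c$. For pairs and $N\to\infty$, the boundary in (8) tends to $c=3+\sqrt{13}\approx6.61$.

Growth in mean square could in principle be caused by rare events. The first test shows that on large networks it is typical.

**Proposition 1.** *Fix $c>3+\sqrt{13}$ and use uniformly random perfect matchings. There are $\delta,B,N_0>0$, depending only on $c$, such that for all even $N\ge N_0$, all $y$ and all $k$,*
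$$\Pr\Big[\|\tilde x^{k+1}\|^2+\|\tilde x^{k+2}\|^2\ge B^{-1}(1+\delta)^k\|\tilde y\|^2\Big]\ge1-\frac{Bk}N .$$

*Proof.* We may assume $\tilde y\ne0$. Work with the components in $\mathbf 1^\perp$ and drop the tildes. All implied constants depend only on $c$. For $N\ge N_0$, we have $\mu_0\le\mu\le1$ for some $\mu_0>0$.

Let $W=V+\frac\mu2\|x\|^2$. Since $v=u+(1+h)x$ and $p\le1/2$, we have $W\asymp\|x\|^2+\|u\|^2$. By (4), $(1+h)x^+=(2P-I)x-u$. Hence, for every draw of $P$,
$$W\lesssim\|x\|^2+\|x^+\|^2.\tag{13}$$
From (12) and (13), for some $\delta>0$,
$$\mathbb E_kW^+-W=\tfrac\mu2\big(\|x\|^2+\mathbb E_k\|x^+\|^2\big)\ge2\delta W .$$

Next we bound the variance. The quantity $W^+$ is a quadratic form, with bounded coefficients, in $Px$ and $u+x-Px$. Since $\|Px\|^2=\langle x,Px\rangle$, its random part is $\langle\zeta,Px\rangle$, where $\zeta$ is a bounded linear combination of $x$ and $u$. Up to a nonrandom term, this equals
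$$X=\sum_{\{i,j\}\text{ matched}}A_{ij},\qquad A_{ij}=\tfrac12(\zeta_ix_j+\zeta_jx_i).$$
Let $T=\sum_{i<j}A_{ij}$ and $R=\sum_{i<j}A_{ij}^2\le\frac12\|\zeta\|^2\|x\|^2$.

A given pair is matched with probability $1/(N-1)$, and two given disjoint pairs with probability $1/((N-1)(N-3))$. The sum of $A_{ij}A_{i'j'}$ over ordered couples of disjoint pairs is
$$T^2+R-\sum_i\Big(\sum_{j\ne i}A_{ij}\Big)^2\le T^2+R .$$
Using $T^2\le\binom N2R$, we obtain
$$\operatorname{Var}_kX\le\frac R{N-1}+\frac{T^2+R}{(N-1)(N-3)}-\frac{T^2}{(N-1)^2}\le\frac{2R}{N-3}\lesssim\frac{W^2}N .$$
By Chebyshev's inequality, the event $W^+<(1+\delta)W$ has conditional probability $O(1/N)$. A union bound over $k$ steps, together with $W^0\gtrsim\|\tilde y\|^2$ and (13), completes the proof. ∎

The second test shows that large groups do not ensure stability once the schedule is cyclic. Place $N=r^3$ agents on the grid $\{1,\dots,r\}^3$, and group them into lines along axes $2,3,1,2,3,1,\dots$. Any three consecutive averaging steps of this schedule compute the exact global mean, a property used in [11].

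**Proposition 2.** *For every $r\ge2$ and $c\ge5$, this schedule diverges exponentially if $y\ne0$ has zero mean and depends only on the first grid coordinate.*

*Proof.* We have $Py=y$ for axes 2 and 3, and $Py=0$ for axis 1. So $(\hat x^{k+1},\hat u^k)=(X,Y)\,\hat u^0$ for scalars $X,Y$, where $\hat u^0=-y/c$. With $t=c/(c+1)$, the initial value is $(-t,1)$.

A step along axis 2 or 3 maps $(X,Y)$ to $(t(X-Y),Y)$. A step along axis 1 maps it to $(X+Y)(-t,1)$. One cycle therefore multiplies $(-t,1)$ by $1-t-t^2-t^3$. For $t\ge5/6$, this factor is at most $-239/216$. ∎

## 7. CONCLUSION

We showed that the FCs of H-CADMM can be redrawn at random in every iteration, with no change to the updates, provided they are large enough. Uniformly random groups of four suffice for all closed convex costs with a saddle point. For strongly convex quadratics and $N\ge6$, three is the exact threshold for mean-square stability at every penalty, and it separates time constants of order $\kappa$ and $\sqrt\kappa$.

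Two questions remain open. We have not proved that triples alone converge for all convex costs and all penalties. For pairs, we proved divergence in mean square and high-probability growth over $o(N)$ iterations, but not almost sure divergence at fixed $N$.

## 8. REFERENCES

[1] M. Ma, A. N. Nikolakopoulos, and G. B. Giannakis, "Fast decentralized learning via hybrid consensus ADMM," in *Proc. ICASSP*, 2018.

[2] M. Ma, A. N. Nikolakopoulos, and G. B. Giannakis, "Fast decentralized optimization over networks," arXiv:1804.02425, 2018.

[3] S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein, "Distributed optimization and statistical learning via the alternating direction method of multipliers," *Foundations and Trends in Machine Learning*, vol. 3, no. 1, pp. 1–122, 2011.

[4] W. Shi, Q. Ling, K. Yuan, G. Wu, and W. Yin, "On the linear convergence of the ADMM in decentralized consensus optimization," *IEEE Transactions on Signal Processing*, vol. 62, no. 7, pp. 1750–1761, 2014.

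[5] P. Giselsson and S. Boyd, "Linear convergence and metric selection for Douglas–Rachford splitting and ADMM," *IEEE Transactions on Automatic Control*, vol. 62, no. 2, pp. 532–544, 2017.

[6] F. Iutzeler, P. Bianchi, P. Ciblat, and W. Hachem, "Asynchronous distributed optimization using a randomized alternating direction method of multipliers," in *Proc. IEEE CDC*, 2013.

[7] E. Wei and A. Ozdaglar, "On the O(1/k) convergence of asynchronous distributed alternating direction method of multipliers," in *Proc. IEEE GlobalSIP*, 2013.

[8] C.-Y. Yau, H. Liu, and H.-T. Wai, "A stochastic approximation approach for efficient decentralized optimization on random networks," arXiv:2410.18774.

[9] L. Condat and P. Richtárik, "RandProx: Primal-dual optimization algorithms with randomized proximal updates," in *Proc. ICLR*, 2023.

[10] A. Sundararajan, B. Van Scoy, and L. Lessard, "Analysis and design of first-order distributed optimization algorithms over time-varying graphs," arXiv:1907.05448.

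[11] M. Ryabinin, E. Gorbunov, V. Plokhotnyuk, and G. Pekhimenko, "Moshpit SGD: Communication-efficient decentralized training on heterogeneous unreliable devices," in *Proc. NeurIPS*, 2021.

[12] Z. Song, W. Li, K. Jin, L. Shi, M. Yan, W. Yin, and K. Yuan, "Communication-efficient topologies for decentralized learning with O(1) consensus rate," arXiv:2210.07881, 2022.

[13] M. Even, R. Berthier, F. Bach, N. Flammarion, P. Gaillard, H. Hendrikx, L. Massoulié, and A. Taylor, "Continuized accelerations of deterministic and stochastic gradient descents, and of gossip algorithms," in *Proc. NeurIPS*, 2021.

[14] P. L. Combettes and J.-C. Pesquet, "Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping," *SIAM Journal on Optimization*, vol. 25, no. 2, pp. 1221–1248, 2015.

[15] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*, Kluwer, 2004.

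[16] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families I: Bipartite Ramanujan graphs of all degrees," *Annals of Mathematics*, vol. 182, no. 1, pp. 307–325, 2015.
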